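# The Phase Transition of the Gauge$_p$ Machine for Low-Rank Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gauge$_p$ machine of Eftekhari and Mohajerin Esfahani limits both the number and the total weight of the atoms in a model. As $p$ grows, it moves from $\ell_0$-pursuit to convex recovery. We ask how many observations it needs along the way.

We answer this question for a $d\times d$ positive semi-definite matrix of fixed rank $r$ and Gaussian observations. Here the machine is the norm-constrained Burer–Monteiro factorization of width $p$. For every fixed $p\ge r$, recovery has a sharp threshold at $\mu_*(r,p)\,d$ observations, where $\mu_*$ is determined by one elementary integral. The threshold equals the parameter count $pd$ if and only if
$$p/r\le 1+\tfrac{27}{4}(2-\sqrt3)^{\sqrt3}=1.6897\ldots$$
Beyond this ratio it falls below $pd$ and increases towards the convex threshold $3rd$ without reaching it. For every $p>r$, it is strictly smaller than what the Gaussian width can certify.

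## 1. Introduction

A low-rank model can be protected from overfitting by capping its rank or by capping its size. The gauge$_p$ machine of [1] does both.

Concretely, consider the alphabet $\mathcal A=\{uu^\top:u\in\mathbb R^d,\ \|u\|_2=1\}$. The gauge$_p$ function $\mathcal G_{\mathcal A,p}(x)$ is the least total weight of a nonnegative combination of $p$ atoms that equals $x$. It equals $\operatorname{tr}x$ if $x$ is positive semi-definite (PSD) of rank at most $p$, and is infinite otherwise. Given $m$ linear observations $y=\mathcal L(x^\sharp)$ of a PSD matrix $x^\sharp$ of rank $r\le p$, the machine is
$$\min_x\ \|\mathcal L(x)-y\|_2^2\quad\text{subject to}\quad \mathcal G_{\mathcal A,p}(x)\le\mathcal G_{\mathcal A,p}(x^\sharp).\tag{1.1}$$
With $x=UU^\top$ and $U\in\mathbb R^{d\times p}$, this is the Burer–Monteiro factorization [2] with a bound on $\|U\|_F$.

The two extremes are understood. For Gaussian $\mathcal L$, about $rd$ observations are needed when $p=r$, and about $3rd$ when the rank is not capped [3–6]. It is suggested in [1] that the intermediate values of $p$ offer new statistical trade-offs. The guarantee given there is a sufficient condition with unspecified constants, so it cannot resolve the interval between $rd$ and $3rd$. This work resolves it.

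**Contributions.**

1. We locate the phase transition of (1.1) for all fixed $r\le p$ (Theorem 3.2). Above it, recovery is exact and stable. Below it, matrices arbitrarily close to $x^\sharp$ fit the data with a smaller gauge$_p$ value.
2. We find a critical ratio $p/r=1.6897\ldots$, below which the trace constraint saves no observations to leading order (Corollary 3.3).
3. We show that the Gaussian width, which is sharp in the convex theory, overestimates the threshold for every $p>r$ (Proposition 2.3 and Corollary 3.3).

**Additional details.** Section 2 reviews what follows from parameter counting [3] and from Gordon's theorem [7, 8]. Among recent works, Zhang [9] finds the sharp restricted isometry constants for global minimizers of the rank-restricted matrix LASSO. That condition is independent of $p$. McRae and Zhang [10] study the second-order critical points of the factorized problem. Martin, Biroli and Bach [11] derive a width-dependent recovery threshold for gradient flow, with ranks proportional to $d$, by non-rigorous mean-field methods. We know of no earlier sharp Gaussian threshold for (1.1) with fixed $p>r$.

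Section 3 states the main theorem and its four ingredients, two of which adapt known ideas.

- Lemma 3.6 applies spin glass interpolation [12, 13] to a finite set. It borrows the cascade field and the Poisson number of observations from the perceptron analysis in [14]. Its martingale form is inspired by [15].
- Proposition 3.9 follows the Hessian descent of Subag [16] and Montanari and Subag [17]. Its differential equation is the quadratic case of the one in [17], which concerns approximate solutions on a sphere. Replica predictions for that model appear in [18]. We need exact solutions, with several columns.

The other two ingredients, Propositions 3.7 and 3.8, are the core of this work. They control all feasible matrices, near to or far from $x^\sharp$, and show that the upper and lower bounds meet. Proofs are in the appendices.

**Computational aspects.** Our results concern global minimizers. We do not claim that (1.1) can be solved efficiently at the threshold. We also do not treat growing ranks or rectangular matrices.

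**Kurzgesagt.** For low-rank matrices, every increment of $p$ costs a number of observations proportional to $d$, and we compute this cost. Once $p/r$ exceeds the critical ratio, the two caps together do strictly better than either alone.

**Notation.** Throughout, $q:=p-r$. Symmetric matrices carry the Frobenius inner product. The norms $\|\cdot\|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$ are the Euclidean (Frobenius), operator and nuclear norms. "With high probability" means with probability tending to one as the dimension grows.

## 2. Classical Bounds and Their Limitations

From now on $\mathcal L(x)=(\langle g_i,x\rangle)_{i\le m}$, where the $g_i$ are independent standard Gaussian vectors of the ambient Euclidean space.

**Definition 2.1 (Success).** The machine (1.1) *succeeds* if $x^\sharp$ is its only solution. Equivalently, the kernel of $\mathcal L$ meets the *chord cone*
$$\mathcal C:=\{c(x-x^\sharp):\ c\ge0,\ \mathcal G_{\mathcal A,p}(x)\le\mathcal G_{\mathcal A,p}(x^\sharp)\}$$
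only at the origin.

For sparse vectors, the machine offers nothing beyond the better of its two constraints.

**Proposition 2.2 (Sparse vectors).** *Take the alphabet $\{\pm e_i\}_{i\le d}$ and a vector $x^\sharp$ with at most $p$ nonzero entries. Almost surely, (1.1) succeeds if and only if $m>p$ or the convex machine succeeds.*

We now return to matrices for good. Proposition 2.2 would suggest the threshold $\min(p,3r)\,d$. One can also apply Gordon's theorem to $\mathcal C$. It guarantees success once $m$ exceeds the squared Gaussian width $w(\mathcal C)^2$, where $w(\mathcal C):=\mathbb E\sup\{\langle g_1,H\rangle:H\in\mathcal C,\ \|H\|=1\}$. The next result limits this approach.

**Proposition 2.3 (Gaussian width).** *For fixed $r\le p$, we have $w(\mathcal C)^2\ge(3r-2r^2/p-o(1))\,d$.*

## 3. Phase Transition and Main Results

### 3.1. The Threshold

**Definition 3.1 (Threshold).** For $\alpha\in[0,1]$, let
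$$I(\alpha):=\int_0^1\frac{3\alpha w(1-w)}{2-3\alpha w^2+\alpha w^3}\,dw,\qquad\lambda(\alpha):=2e^{-I(\alpha)},$$
and set
$$\mu_*(r,p):=r+\max_{0\le\alpha\le1}\ \min\Big\{(p-r)\alpha,\ \frac r2\lambda(\alpha)^2\Big\}.$$

The function $I$ is continuous and strictly increasing. At $\alpha=1$ its integrand is $3w/(2+2w-w^2)$, which gives
$$I(1)=\tfrac{\sqrt3}{2}\log(2+\sqrt3)-\tfrac32\log\tfrac32<\log 2,\qquad\text{so that}\qquad 1<\lambda(\alpha)\le2.\tag{3.1}$$
For $q\ge1$, let $\alpha_*$ be the maximizer in Definition 3.1. If $q\le r\lambda(1)^2/2$, then $\alpha_*=1$. Otherwise $\alpha_*\in(0,1)$ is the root of $q\alpha=r\lambda(\alpha)^2/2$. In both cases $\mu_*=r+q\alpha_*$.

**Theorem 3.2 (Phase transition).** *Fix integers $1\le r\le p$. For each $d$, let $x^\sharp$ be any deterministic PSD matrix of rank $r$. Suppose that $m/d\to\mu\in(0,\infty)$.*

*(i) If $\mu>\mu_*(r,p)$, there is $c=c(r,p,\mu)>0$ such that, with high probability,*
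$$\|\mathcal L(H)\|\ge c\sqrt m\,\|H\|\qquad\text{for all }H\in\mathcal C.$$
*On this event (1.1) succeeds. Moreover, if $y=\mathcal L(x^\sharp)+e$, then every solution $\hat x$ satisfies $\|\hat x-x^\sharp\|\le2\|e\|/(c\sqrt m)$.*

*(ii) If $\mu<\mu_*(r,p)$, then, with high probability, every neighbourhood of $x^\sharp$ contains a PSD matrix $x$ of rank at most $p$ with $\mathcal L(x)=\mathcal L(x^\sharp)$ and $\operatorname{tr}x<\operatorname{tr}x^\sharp$.*

**Corollary 3.3 (Critical overparameterization).**

*(i) We have $\mu_*\le p$, with equality if and only if $p/r\le1+\frac{27}4(2-\sqrt3)^{\sqrt3}$.*

*(ii) The threshold $\mu_*$ is strictly increasing in $p$ and tends to $3r$ as $p\to\infty$.*

*(iii) For every $p>r$, we have $\mu_*<3r-2r^2/p$.*

The table lists the number of observations in units of $rd$, rounded to two decimals.

| $p/r$ | 1 | 1.5 | 2 | 3 | 5 | $\infty$ |
|---|---|---|---|---|---|---|
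| Better of the two caps alone | 1 | 1.5 | 2 | 3 | 3 | 3 |
| Limit of Gordon's theorem (Proposition 2.3) | 1 | 1.67 | 2 | 2.33 | 2.60 | 3 |
| True threshold $\mu_*/r$ | 1 | 1.5 | 1.91 | 2.29 | 2.58 | 3 |

**Remark 3.4 (Minimum-norm interpolation).** The threshold does not depend on the eigenvalues of $x^\sharp$, and knowledge of $\operatorname{tr}x^\sharp$ is not needed to attain it. Indeed, (1.1) succeeds exactly when every $U\in\mathbb R^{d\times p}$ of least Frobenius norm with $\mathcal L(UU^\top)=y$ satisfies $UU^\top=x^\sharp$.

### 3.2. Success Above the Threshold

The Gaussian width picks a chord after seeing a Gaussian vector. We instead reveal that vector gradually, and let the price of committing to a chord depend on time.

**Definition 3.5 (Adapted width).** A *schedule* is a positive, nondecreasing, convex $C^1$ function $\kappa$ on an interval $[0,T]$. We write
$$\kappa_0:=\kappa(0),\qquad V:=\int_0^T\frac{dt}{\kappa(t)},\qquad a^2:=\int_0^T\frac{dt}{\kappa(t)^2}.$$
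Let $b_t$ be a standard Brownian motion in a Euclidean space, with filtration $\mathcal F_t$. For a bounded subset $\mathcal K$ of that space, let
$$\mathcal W_\kappa(\mathcal K):=\sup_H\ \mathbb E\Big[\langle b_T,H\rangle-\frac{\kappa(T)}2\|H\|^2+\frac12\int_0^T\kappa'(t)\|M_t\|^2dt\Big].\tag{3.2}$$
Here $H\in\mathcal K$ is $\mathcal F_T$-measurable and $M_t:=\mathbb E[H|\mathcal F_t]$.

**Lemma 3.6 (Escape).** *Fix a schedule and $\rho>0$. Let $S=S_m$ be finite sets of unit vectors with $\log|S|=O(m)$. Suppose that $2\mathcal W_\kappa(a\sqrt m\,S)\le(1-\rho)mV$ for all large $m$. Then*
$$\liminf_{m\to\infty}\frac1m\,\mathbb E\min_{\xi\in S}\|\mathcal L(\xi)\|^2\ge\frac{\rho^2V^2}{4a^2T}.$$

The adapted width of the chord cone splits into $p$ scalar problems, one for each atom. For $\lambda\ge0$ and a nondecreasing Lipschitz path $\sigma:[0,T]\to[0,\infty)$, define
$$J[\sigma]:=\int_0^T\Big(2\sqrt{\dot\sigma\,(t\dot\sigma+\sigma)}-(\kappa\sigma+\lambda)\dot\sigma\Big)dt.$$
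Let $J_*$ be the supremum of $J$ over all such paths, and let $J_0$ be its supremum over those with $\sigma(0)=0$.

**Proposition 3.7 (Reduction to scalar paths).** *For every schedule, every $\lambda\ge0$ and every $R>0$,*
$$\limsup_{d\to\infty}\ \frac2d\,\mathcal W_\kappa\big(\{H\in\mathcal C:\|H\|\le R\sqrt d\}\big)\le rJ_*+qJ_0+\frac{r\lambda^2}{2\kappa_0}.$$

**Proposition 3.8 (An explicit schedule).** *Let $\alpha\in(0,1)$ and $\lambda=\lambda(\alpha)$. There is a schedule with $\kappa_0=2\alpha/\lambda$ such that*
$$J_0\le\alpha\,(V-1/\kappa_0),\qquad J_*\le V.$$
*Moreover, $V\to\infty$ as $\alpha\uparrow1$.*

In words, each of the $r$ true atoms costs at most $d$ observations, however far it moves. The bound on $J_0$ prices each of the $q$ surplus atoms, whatever its weight.

### 3.3. Failure Below the Threshold

Near $x^\sharp$, the true atoms can absorb about $rd$ equations. The surplus atoms must solve the remaining quadratic equations within the trace budget.

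**Proposition 3.9 (Solutions of small trace).** *Fix $q\ge1$ and let $m'/(nq)\to\alpha\in(0,1)$. Let $A_1,\dots,A_{m'}$ be independent $n\times n$ GOE matrices with off-diagonal variance $1/n$. Let $z\in\mathbb R^{m'}$ satisfy $\|z\|\to z_0>0$ in probability, and fix $L>z_0/\lambda(\alpha)$. With high probability there is $B\in\mathbb R^{n\times q}$ such that*
$$\|B\|^2\le L\qquad\text{and}\qquad\langle A_i,BB^\top\rangle=z_i\quad\text{for all }i.$$

## Appendix A. Technical Details of Section 2

### A.1. Proof of Proposition 2.2

Let $m>p$ and consider any $p$ columns of $\mathcal L$. If they include the support of $x^\sharp$, they are almost surely independent. If not, $y$ almost surely lies outside their span. Hence $x^\sharp$ is the only $p$-sparse solution of $\mathcal L(x)=y$.

Let $m\le p$. Success of the convex machine implies that of (1.1). If the convex machine fails, the polytope of $\ell_1$-minimal solutions has a vertex other than $x^\sharp$. This vertex has at most $m\le p$ nonzero entries, so (1.1) fails too. ∎

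### A.2. Proof of Proposition 2.3

By rotational invariance we assume, here and below, that $x^\sharp=X_0\oplus0$ with $X_0\in\mathbb R^{r\times r}$ positive definite. Put $n=d-r$. For $C\in\mathbb R^{n\times r}$, $B\in\mathbb R^{n\times q}$ and small $\epsilon>0$, let
$$x_\epsilon(C,B):=\begin{pmatrix}X_0-\epsilon I_r&\epsilon C^\top\\ \epsilon C&\epsilon BB^\top+\epsilon^2C(X_0-\epsilon I_r)^{-1}C^\top\end{pmatrix}.\tag{A.1}$$
Its Schur complement is $\epsilon BB^\top$, so it is PSD of rank at most $p$. Its trace is $\operatorname{tr}x^\sharp+\epsilon(\|B\|^2-r)+O(\epsilon^2)$. Therefore the closure of $\mathcal C$ contains all matrices
$$\begin{pmatrix}-I_r&C^\top\\C&BB^\top\end{pmatrix},\qquad\|B\|^2\le r.$$
The free off-diagonal block contributes $(r+o(1))d$ to the squared width. For $q\ge1$, take $BB^\top$ to be $r/q$ times the projector on the top $q$ eigenvectors of the lower block of $g_1$. Their eigenvalues are $(1+o(1))\sqrt{2d}$. The diagonal blocks then contribute a further $2dr^2/(r+r^2/q)=2drq/p$, up to $o(d)$. ∎

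## Appendix B. Technical Details of Section 3

We use the standard bound, valid with high probability when $m=O(d)$,
$$\sup_{\|u\|=1}\|\mathcal L^*(u)\|_{\rm op}=O(\sqrt d).\tag{B.1}$$
It follows from a union bound over nets of the unit spheres of $\mathbb R^m$ and $\mathbb R^d$.

### B.1. Proof of Theorem 3.2

(i) Take the schedule of Proposition 3.8. The bound of Proposition 3.7, divided by $V$, is at most
$$r+q\alpha+\frac{r\lambda^2/2-q\alpha}{\kappa_0V}.\tag{B.2}$$
If $q>r\lambda(1)^2/2$, this equals $\mu_*$ at $\alpha=\alpha_*$. Otherwise it tends to $p=\mu_*$ as $\alpha\uparrow1$. In both cases we can fix $\alpha$ so that (B.2) is less than $\mu$.

Matrices in $\mathcal C$ have rank at most $2p$. By [19, Lemma 3.1], the set of unit vectors of $\mathcal C$ therefore contains an $\epsilon$-net $S$ with $\log|S|=O_\epsilon(d)$. Lemma 3.6 applies to $S$, with $\rho$ independent of $\epsilon$.

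The variable $\min_S\|\mathcal L(\xi)\|$ is $1$-Lipschitz in $(g_i)$, so its variance is at most one. With high probability it thus exceeds $2c\sqrt m$, where $c>0$ is independent of $\epsilon$. By (B.1), $\|\mathcal L(X)\|=O(\sqrt m\|X\|)$ uniformly over $X$ of rank at most $4p$. A small enough $\epsilon$ now gives the claim. The noisy bound follows from $\|\mathcal L(\hat x-x^\sharp)\|\le2\|e\|$.

(ii) Consider the equation
$$\Phi(C,B):=\mathcal L\begin{pmatrix}0&C^\top\\C&BB^\top\end{pmatrix}=\mathcal L(I_r\oplus0).\tag{B.3}$$
We first find a solution with $\|B\|^2<r$. If $q=0$, then $m<rn$ for large $d$, and the linear map $\Phi$ is almost surely onto.

Let $q\ge1$. Adding observations only makes the claim harder, so we may assume that $\mu=r+q\alpha$ with $0<\alpha<\alpha_*$. Then $q\alpha<r\lambda(\alpha)^2/2$. Project (B.3) on the orthogonal complement of the range of $C\mapsto\Phi(C,0)$, and multiply by $\sqrt{2/n}$. The blocks of the $g_i$ are independent. We therefore obtain the system of Proposition 3.9, with $m'=m-rn$ and $z_0^2=2rq\alpha$. Since $z_0/\lambda(\alpha)<r$, the desired solution exists with high probability.

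The right side of (B.3) has a density and is independent of $\Phi$. By Sard's theorem it is almost surely a regular value of $\Phi$. With $x_\epsilon$ from (A.1), the equation $\epsilon^{-1}\mathcal L(x_\epsilon(C,B)-x^\sharp)=0$ is smooth in $\epsilon$ and reduces to (B.3) at $\epsilon=0$. By the implicit function theorem, our solution continues to all small $\epsilon>0$. The resulting matrices $x_\epsilon$ tend to $x^\sharp$ and have smaller trace. ∎

### B.2. Proof of Corollary 3.3

By (3.1), $\lambda(1)^2/2=\frac{27}4(2-\sqrt3)^{\sqrt3}$, which proves (i). Beyond the critical ratio, $\alpha_*$ decreases strictly to zero as $p$ grows, and $\mu_*=r+r\lambda(\alpha_*)^2/2$. This proves (ii). For (iii), note that for $\alpha>0$
$$I(\alpha)>\int_0^1\frac{3\alpha w(1-w)}{2-\alpha(3w^2-2w^3)}\,dw=-\frac12\log\Big(1-\frac\alpha2\Big).$$
Hence $q\alpha_*\le r\lambda(\alpha_*)^2/2<r(2-\alpha_*)$, so $\alpha_*<2r/p$. ∎

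### B.3. Proof of Lemma 3.6

**Setup.** Fix $\epsilon,\omega>0$ and $\beta>\kappa'(T)$. Choose a step function $\bar\zeta\le\kappa'$ with $\int(\kappa'-\bar\zeta)\le\epsilon$. It takes values $0=\zeta_0<\dots<\zeta_K$ on the intervals $[t_{i-1},t_i)$, where $0=t_{-1}<t_0<\dots<t_K=T$.

Let $(v_\gamma)_{\gamma\in\mathbb N^K}$ be the Ruelle probability cascade with parameters $\zeta_1/\beta,\dots,\zeta_K/\beta$. Let $h_\gamma$ be centred Gaussian vectors with covariance $t_{\gamma\wedge\gamma'}I$, where $\gamma\wedge\gamma'$ is the depth of the last common ancestor. Finally, let
$$\Pi(\xi)=m^{1/3}\sum_{\ell\ge1}2^{-\ell}x_\ell\,\Pi_\ell(\xi).$$
Here the $\Pi_\ell$ are independent centred Gaussian fields with covariance $\langle\xi,\xi'\rangle^\ell$, and the $x_\ell$ are independent and uniform on $[1,2]$.

We use three known facts.

**(F1)** Let $f$ be Lipschitz. Given the root increment of $h$, the variance of $\log\sum_\gamma v_\gamma e^{\beta f(h_\gamma)}$ is bounded in terms of the cascade parameters alone. Two leaves drawn with weights proportional to $v_\gamma e^{\beta f(h_\gamma)}$ satisfy $\mathbb P(t_{\gamma\wedge\gamma'}\le t)=\bar\zeta(t)/\beta$ for $t<T$. Also,
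$$\frac1\beta\,\mathbb E\log\sum_\gamma v_\gamma e^{\beta f(h_\gamma)}=\sup_{u\text{ adapted}}\mathbb E\Big[f\Big(b_T+\int_0^T\bar\zeta u\,dt\Big)-\frac12\int_0^T\bar\zeta\|u\|^2dt\Big].$$
See [20, Chapter 2] and [14, Section 2] for cascades, and [21] for the control representation.

**(F2)** Add $\Pi$ to an independent random Hamiltonian on $S$, with partition function $Z$. Suppose that $\mathbb E|\log Z-\mathbb E\log Z|=o(m^{2/3})$, uniformly over fixed $x_\ell\in[0,3]$. Then the errors in the Ghirlanda–Guerra identities for the overlaps $\langle\xi^i,\xi^j\rangle$ of Gibbs samples tend to zero on average over $(x_\ell)$ [20, Section 3.2].

**(F3)** A limiting overlap array that satisfies these identities is nonnegative. Off the diagonal, it is a limit in law of the overlap arrays of finite cascades [20, Chapter 2]. This rests on Panchenko's ultrametricity theorem.

**Interpolation.** For an integer $j\ge0$ and $u\in[0,m]$, define
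$$F(j,u):=\mathbb E\log\sum_{\gamma}\sum_{\xi\in S}v_\gamma\exp\Big(\beta a\sqrt{m-u}\,\langle h_\gamma,\xi\rangle-\frac{\beta\omega}2\sum_{i\le j}\langle g_i,\xi\rangle^2+\Pi(\xi)\Big).$$
Let $\mathrm{Av}$ be the corresponding Gibbs average, and let $R=\langle\xi,\xi'\rangle$ be the overlap of two samples. Gaussian integration by parts gives
$$\delta(j,u):=F(j+1,u)-F(j,u)+\partial_uF(j,u)=\mathbb E\log\mathrm{Av}\,e^{-\beta\omega\langle g_{j+1},\xi\rangle^2/2}-\frac{\beta^2a^2}2\,\mathbb E\,\mathrm{Av}\,(T-t_{\gamma\wedge\gamma'}R).\tag{B.4}$$
Both terms are bounded by constants, the first by Jensen's inequality. We claim that, uniformly over $j\le2m$ and $u<m$,
$$\delta(j,u)\le-\frac\beta2\Big(V+a^2\kappa(T)-\frac{a^2T}\omega-a^2\epsilon\Big)+o(1).\tag{B.5}$$

Take any sequence of pairs $(j,u)$. The log-partition function has variance $O(m)$. This follows from (F1), the Gaussian Poincaré inequality for $\Pi$ and the root increment, and the Efron–Stein inequality for the $g_i$.

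By (F2) and the boundedness of (B.4), we can freeze $(x_\ell)$ so that the Ghirlanda–Guerra errors vanish in the limit and (B.4) drops by at most $o(1)$. Pass to a subsequence along which the overlap array converges in law, jointly with $\gamma\wedge\gamma'$. In the limit, set
$$Y(\varrho):=\beta\,\mathbb P(R\le\varrho),\qquad\Lambda(\varrho):=\frac1\omega+\int_\varrho^1Y.$$

Consider the first term of (B.4). The moments of $\mathrm{Av}\,e^{-\beta\omega\langle g_{j+1},\xi\rangle^2/2}\in(0,1]$ are expectations of bounded continuous functions of the overlap array. Its logarithm is bounded in $L^2$. By (F3), we may therefore evaluate the limit on finite cascades.

For a finite cascade, the Cole–Hopf recursion gives the value $\phi(0,0)$, where
$$\partial_\varrho\phi+\tfrac12\big(\partial_z^2\phi+\beta^{-1}Y(\partial_z\phi)^2\big)=0,\qquad\phi(1,z)=-\beta\omega z^2/2.$$
The solution is $\phi=-\frac\beta2\big(z^2/\Lambda(\varrho)+\int_\varrho^11/\Lambda\big)$. So the first term tends to $-\frac\beta2\int_0^11/\Lambda$.

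For the second term, in the limit,
$$T-\mathbb E[t_{\gamma\wedge\gamma'}R]=\int_0^T\!\!\int_0^1\mathbb P(t_{\gamma\wedge\gamma'}\le t\text{ or }R\le\varrho)\,d\varrho\,dt\ge\frac1\beta\int_0^T\!\!\int_0^1\max\{\bar\zeta(t),Y(\varrho)\}\,d\varrho\,dt.$$
Put $\chi(t)=a^{-2}\int_0^t\kappa^{-2}$. Bound the maximum from below by $\bar\zeta(t)$ for $\varrho<\chi(t)$, and by $Y(\varrho)$ otherwise. The limit of $-2\delta/\beta$ is then at least
$$\int_0^T\Big(\frac1{a^2\kappa^2\Lambda(\chi)}+a^2\Lambda(\chi)\Big)dt-\frac{a^2T}\omega+a^2\int_0^T\kappa'\chi\,dt-a^2\epsilon.$$
The first integral is at least $2V$ by the arithmetic–geometric mean inequality. Also $a^2\int\kappa'\chi=a^2\kappa(T)-V$. This proves (B.5).

**Endpoints.** Let $\pi_u$ be Poisson with mean $u$, and let $\bar F(u)=\mathbb EF(\pi_u,u)$. Then $\bar F'(u)=\mathbb E\delta(\pi_u,u)$ also obeys (B.5). Keeping only the minimizer of $\|\mathcal L(\xi)\|$ in the sum gives
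$$\bar F(m)\ge-\frac{\beta\omega}2\,\mathbb E\min_S\|\mathcal L(\xi)\|^2-o(m).$$

For $u=0$, apply (F1) to $f=\max_{H\in a\sqrt mS}\langle\cdot,H\rangle$. Given a control $(u_t)$, let $H$ attain this maximum at the terminal point. Since $\langle u_t,M_t\rangle-\|u_t\|^2/2\le\|M_t\|^2/2$ and $\bar\zeta\le\kappa'$,
$$\bar F(0)\le\log|S|+\beta\,\mathcal W_\kappa(a\sqrt mS)+\frac\beta2\kappa(T)a^2m+o(m).$$
Combining the three bounds yields
$$\frac\omega m\,\mathbb E\min_S\|\mathcal L(\xi)\|^2\ge\rho V-\frac{a^2T}\omega-a^2\epsilon-\frac{2\log|S|}{\beta m}-o(1).$$
Let $m\to\infty$, then $\beta\to\infty$ and $\epsilon\to0$. Finally take $\omega=2a^2T/(\rho V)$. ∎

### B.4. Proof of Proposition 3.7

Divide both $H$ and $b_t$ by $\sqrt{d/2}$, which multiplies the objective (3.2) by $2/d$. Now $\|H\|=O(1)$, and $b_t$ becomes a GOE Brownian motion $h_t$ with off-diagonal variance $t/d$.

**Step 1: bounded factors.** Write $H=c(x-x^\sharp)$ and $cx=UU^\top$ with $U=\binom AB$, where $A\in\mathbb R^{r\times p}$. Then
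$$H=\begin{pmatrix}H_0&AB^\top\\BA^\top&BB^\top\end{pmatrix},\qquad\operatorname{tr}H_0\le-\|B\|^2.\tag{B.6}$$
The matrices $H_0$ and $B$ are bounded, but $A$ need not be.

Rotate $U$ so that the columns $A_j$ of $A$ are orthogonal. Then $\|A_j\|\|B_j\|\le\|H\|$. Fix a large $\ell$. Whenever $\|A_j\|>\ell$, divide $A_j$ and multiply $B_j$ by $\|A_j\|/\ell$. This preserves $BA^\top$ and changes $BB^\top$ by $O(\ell^{-2})$ in nuclear norm. Subtract a multiple of $I_r$ from $H_0$ to restore the trace.

Since $\mathbb E\|h_T\|_{\rm op}=O(1)$, the objective changes by $O(\ell^{-2})$. It thus suffices to treat matrices of the form (B.6) with $U$ bounded. Constants below may depend on $\ell$.

**Step 2: adapted subspaces.** Fix $\epsilon>0$ and a grid $t_i=i\eta$, where $\eta=T/N$. We abbreviate the subscript $t_i$ to $i$. We construct nested $\mathcal F_i$-measurable projectors $P_i$ whose ranks have deterministic bounds $\rho_i$ independent of $d$.

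- Let $P_0$ project on the range of $x^\sharp$.
- For $0<i<N$, enlarge the range of $P_{i-1}$ by the eigenvectors of $M_i$ whose eigenvalues exceed $\epsilon/\rho_{i-1}$ in modulus. There are boundedly many, because $\|M_i\|_*=O(1)$.
- For $i=N$, enlarge it by the range of $U$.

For $1\le i\le N$, we have
$$\|P_i^\perp M_iP_i\|_*\le\epsilon,\qquad\|M_i\|^2\le\|P_iM_iP_i\|^2+O(\epsilon).\tag{B.7}$$
This is clear for $i=N$. For $i<N$, let $M'$ be the part of $M_i$ that carries the small eigenvalues. Then $\|M'\|^2=O(\epsilon)$ and $P_i^\perp M_iP_i=P_i^\perp M'P_i$. The last matrix has rank at most $\rho_{i-1}$, and (B.7) follows.

Let $\Sigma_i=U^\top P_iU$, and interpolate linearly to a path $\Sigma(t)$. Its ordered eigenvalues $\sigma_1(t),\dots,\sigma_p(t)$ are nondecreasing and Lipschitz. Since $\Sigma_0=A^\top A$, at least $q$ of them start at zero.

**Step 3: the quadratic terms.** We have
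$$\|P_iHP_i\|^2=\|H_0\|^2+\|\Sigma_i\|^2-\|\Sigma_0\|^2.$$
For $t\le t_i$, Jensen's inequality and (B.7) give $\mathbb E\|M_t\|^2\le\mathbb E\|P_iHP_i\|^2+O(\epsilon)$. After summation by parts, the last two terms of (3.2) have total expectation at most
$$\mathbb E\Big[-\frac{\kappa_0}2\|H_0\|^2-\sum_j\int_0^T\kappa\sigma_j\dot\sigma_j\,dt\Big]+O(\epsilon+\eta).\tag{B.8}$$
By (B.6) and $\|B\|^2=\operatorname{tr}(\Sigma_N-\Sigma_0)$,
$$-\frac{\kappa_0}2\|H_0\|^2\le\frac{r\lambda^2}{2\kappa_0}+\lambda\operatorname{tr}H_0\le\frac{r\lambda^2}{2\kappa_0}-\lambda\sum_j\int_0^T\dot\sigma_j\,dt.\tag{B.9}$$

**Step 4: the linear term.** We telescope $\langle h_i,P_iHP_i\rangle$, which runs from $0$ to $\langle h_T,H\rangle$. Write $P=P_{i-1}$, $\Delta=(P_i-P)U$ and $g=h_i-h_{i-1}$. The $i$th increment is
$$\langle g,PHP\rangle+2\langle h_{i-1},P^\perp HP-P_i^\perp HP\rangle+\Big[\langle h_i,\Delta\Delta^\top\rangle+2\langle gPU,\Delta\rangle\Big].$$
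The first term is $o(1)$ in $L^1$, since $P$ has bounded rank and is independent of $g$. The second vanishes for $i=1$. For $i>1$ it has expectation $O(\epsilon)$, by conditioning on $\mathcal F_{i-1}$ and on $\mathcal F_i$ and using (B.7).

For the bracket, let $\tilde h$ be the compression of $h_i$ to the range of $P^\perp$. By interlacing, its spectral distribution tends to the semicircle law of variance $t_i$, and its norm is at most $2\sqrt{t_i}+o(1)$. Given $\mathcal F_{i-1}$, it is independent of the Gaussian block $P^\perp gP$. Hence, in probability and uniformly over $\vartheta\ge\sqrt{t_i}+\epsilon$,
$$PgP^\perp\big(\vartheta+t_i/\vartheta-\tilde h\big)^{-1}P^\perp gP=\frac\eta\vartheta P+o(1).$$
Completing the square gives, simultaneously for all unit vectors $e\in\mathbb R^p$ and all such $\vartheta$,
$$\langle\Delta e,h_i\Delta e\rangle+2\langle gPUe,\Delta e\rangle\le\Big(\vartheta+\frac{t_i}\vartheta\Big)\|\Delta e\|^2+\frac\eta\vartheta\|PUe\|^2+o(1).$$
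The unconstrained minimizer over $\vartheta>0$ is at least $\sqrt{t_i}$. So the left side is at most
$$2\|\Delta e\|\sqrt{t_i\|\Delta e\|^2+\eta\|PUe\|^2}+O(\epsilon)+o(1).$$

For almost every $t\in(t_{i-1},t_i)$, the matrix $\Sigma(t)$ has an orthonormal eigenbasis $(e_j)$ with $\dot\sigma_j=e_j^\top\dot\Sigma e_j=\|\Delta e_j\|^2/\eta$. Also $\|PUe_j\|^2\le\sigma_j(t)$. Sum the last bound over this basis and average over $t$. The bracket is at most
$$\sum_j\int_{t_{i-1}}^{t_i}2\sqrt{\dot\sigma_j(t_i\dot\sigma_j+\sigma_j)}\,dt+O(\epsilon)+o(1).$$
The exceptional events contribute $o(1)$ in expectation, because $\|h_i\|_{\rm op}$ is bounded in $L^2$. Replacing $t_i$ by $t$ costs $O(\sqrt\eta)$ in total.

Together with (B.8) and (B.9), this bounds the objective by
$$\mathbb E\sum_{j=1}^pJ[\sigma_j]+\frac{r\lambda^2}{2\kappa_0}+O(N\epsilon+\sqrt\eta)+o(1).$$
The sum is at most $rJ_*+qJ_0$. Let $d\to\infty$, $\epsilon\to0$, $N\to\infty$ and $\ell\to\infty$, in this order. ∎

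### B.5. Proof of Proposition 3.8

**Step 1: the schedule.** Let $D(w)=2-3\alpha w^2+\alpha w^3$, which is positive on $[0,1]$. For $w\in[0,1]$, define
$$\theta=\exp\int_0^w\frac{3\alpha v}{D(v)}dv,\qquad s=w\exp\Big(-\int_w^1\frac{3\alpha v(1-v)}{D(v)}dv\Big),$$
$$\tau=\theta^2(1-\alpha w^2),\qquad k=\frac{\alpha w\theta}s,\qquad\zeta=\frac{3kw}{2\theta^2(1-\alpha w^3)}.$$
Differentiation gives
$$\frac{d\log s}{dw}=\frac{2(1-\alpha w^3)}{wD},\qquad\frac{d\log k}{dw}=\frac{3\alpha w^2}D,\qquad\frac{d\tau}{dw}=\frac{2\alpha w\theta^2(1-\alpha w^3)}D,\tag{B.10}$$
$$\frac{dk}{d\tau}=\zeta,\qquad\frac{d\log\zeta}{dw}=\frac{2-9\alpha w^2+8\alpha w^3-\alpha^2w^6}{wD(1-\alpha w^3)}.$$
The last numerator is nonnegative. Indeed, it is concave in $\alpha$ and positive at $\alpha=0$. At $\alpha=1$ it vanishes at $w=1$ and has derivative $-6w(3-4w+w^4)\le0$.

Thus $s$ increases from $0$ to $1$, $\tau$ increases from $1$ to some $T$, and $\zeta$ increases from $0$. Define
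$$\kappa(t)=2\alpha/\lambda\quad\text{on }[0,1],\qquad\kappa(\tau)=k\quad\text{on }[1,T].$$
Since $k=2\alpha/\lambda$ at $w=0$, this is a schedule.

From now on we view $w,\theta,\tau,k,\zeta$ as functions of $s$, and their primes denote $d/ds$. By (B.10),
$$\tau'=kw\theta=k^2s/\alpha,\qquad\theta'=\zeta\theta^2,\qquad(s\tau)'=\theta^2,\qquad(\tau/\theta)'=kw-\zeta\tau.\tag{B.11}$$
In particular,
$$\int_0^1ks\,ds=\alpha\,(V-1/\kappa_0).\tag{B.12}$$
At $\alpha=1$, (B.10) gives $k\asymp1/(1-w)$ and $s\,ds/dw\to2$ as $w\to1$. By Fatou's lemma, $V\to\infty$ as $\alpha\uparrow1$.

Let $E:=\theta+\tau/\theta-ks-\lambda$. Then
$$E'=-k(1-w),\qquad(sE)'=2\theta-2ks-\lambda,\qquad E(0)=2-\lambda,\qquad E(1)=0.\tag{B.13}$$
The derivatives follow from (B.11). The value $E(1)=0$ follows from $\theta D=2\exp\big(-\int_0^w3\alpha v(1-v)/D(v)\,dv\big)$.

The derivatives of $\tau/\theta$ and of $k(1-w)$ both have the sign of $\alpha(3w^2-2w^3)-1<0$. Both functions are therefore decreasing. With (3.1) and (B.13), this gives
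$$\tau/\theta\le1\le\lambda,\qquad E\le k(1-s).\tag{B.14}$$

**Step 2: paths that start at zero.** Extend $\theta,\tau,k,\zeta$ to $s<0$ by their values at $0$. Let $\sigma(0)=0$ and $\delta=\sigma(T)-1\ge-1$. For every $\vartheta>0$,
$$2\sqrt{\dot\sigma(t\dot\sigma+\sigma)}\le\vartheta\dot\sigma+\frac1\vartheta\frac{d(t\sigma)}{dt}.\tag{B.15}$$
Take $\vartheta=\theta(\sigma(t)-\delta)$ and integrate by parts, using $(1/\theta)'=-\zeta$. By convexity of $\kappa$, for all $t$ and $s$,
$$\zeta(s)t-\kappa(t)\le\zeta(s)\tau(s)-k(s)=:c(s).$$
Changing variables to $s=\sigma-\delta$, we obtain
$$J[\sigma]\le\Psi(\delta):=\frac{T(1+\delta)}{\theta(1)}+\int_{-\delta}^1\big(\theta(s)-\lambda+(s+\delta)c(s)\big)ds.$$
The derivatives of $\Psi$ are
$$\Psi'(\delta)=\frac T{\theta(1)}+\theta(-\delta)-\lambda+\int_{-\delta}^1c,\qquad\Psi''(\delta)=-\big(k+\zeta(\theta^2-\tau)\big)\Big|_{s=-\delta}<0.$$
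On $[0,1]$ we have $c=E'-(\tau/\theta)'$, so (B.13) gives $\Psi'(0)=0$. Hence $J_0\le\Psi(0)$. Using $(s\tau/\theta)'=\theta-s\tau\zeta$ and then (B.13),
$$\Psi(0)=\int_0^1(2\theta-\lambda-ks)\,ds=\int_0^1ks\,ds.$$
By (B.12), this is the claimed bound on $J_0$.

**Step 3: arbitrary paths.** Write $\sigma(1)=x$ and $\sigma(0)=(1-v^2)x$, with $v\in[0,1]$. By the Cauchy–Schwarz inequality, the contribution of $[0,1]$ to $J[\sigma]$ is at most
$$F:=xv(2-\lambda v)-\frac{\kappa_0}2(xv)^2(2-v^2).$$
We distinguish two cases.

*Case $x\ge1$.* Maximizing over $xv$ and using $1\le\lambda\le2$,
$$F\le\frac{(2-v)^2}{2\kappa_0(2-v^2)}\le\frac1{\kappa_0}.$$
At a time $t=\tau(s)\ge1$, apply (B.15) with $\vartheta=\max\{\theta,k\sigma\}$. We claim that $\vartheta+t/\vartheta\le k\sigma+\lambda$. Both possibilities follow from (B.14):

- If $\vartheta=\theta$, the left side is $E+ks+\lambda\le k+\lambda$, and $\sigma\ge1$.
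- If $\vartheta=k\sigma$, then $t/\vartheta\le\tau/\theta\le\lambda$.

So the integrand of $J$ is at most $\sigma/\vartheta\le1/\kappa$ on $[1,T]$. Hence $J[\sigma]\le V$.

*Case $x<1$.* Replace $\sigma$ on $[0,1]$ by $xt^N$, which starts at zero. As $N\to\infty$, the contribution of this piece tends to $F_0:=(2-\lambda)x-\kappa_0x^2/2$. Thus $J[\sigma]\le J_0+F-F_0$.

Let $\nu=\lambda+1/\lambda\ge2$. Since $\kappa_0/2\le1/\lambda$ and $\sigma(0)\le1$,
$$F-F_0=2x(v-1)+\lambda\sigma(0)+\frac{\kappa_0}2\sigma(0)^2\le x\big(2v-2+\nu(1-v^2)\big)\le\nu+\frac1\nu-2\le\nu-\frac32.$$
For $\lambda\in[1,2]$, the right side is at most $\lambda/2=\alpha/\kappa_0$. By Step 2, $J[\sigma]\le\alpha V\le V$. ∎

### B.6. Proof of Proposition 3.9

Let $\mathcal M(X)=(\langle A_i,X\rangle)_i$, and define
$$f(x):=\min\Big\{\big\|z-\tfrac xq\mathcal M(QQ^\top)\big\|:\ Q\in\mathbb R^{n\times q},\ Q^\top Q=I_q\Big\}.$$
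We must show that $f$ vanishes somewhere on $[0,L]$. As in (B.1), we work on the event that $\sup_{\|u\|=1}\|\mathcal M^*(u)\|_{\rm op}=O(1)$. There $f$ is Lipschitz.

**Step 1: second-order optimality.** Suppose that $x>0$ and $f(x)>0$. Let $Q$ be a minimizer, let $u$ be the normalized residual, and put $\Gamma=Q^\top\mathcal M^*(u)Q$. Wherever $f$ is differentiable, $f'(x)=-\operatorname{tr}\Gamma/q$.

With $P=I-QQ^\top$, define operators on $\mathbb R^{n\times q}$ by
$$W\Delta=P\mathcal M^*(u)P\Delta,\qquad Z\Delta=q^{-1/2}(\langle A_iQ,P\Delta\rangle)_i,\qquad R_\Gamma\Delta=\Delta\Gamma.$$
If $P\Delta=\Delta$, the projector on the range of $Q+\epsilon\Delta$ is
$$QQ^\top+\epsilon(Q\Delta^\top+\Delta Q^\top)+\epsilon^2(\Delta\Delta^\top-Q\Delta^\top\Delta Q^\top)+O(\epsilon^3).$$
The coefficient of $\epsilon^2$ in the squared residual is nonnegative. This says that
$$W-cZ^*Z\preceq R_\Gamma,\qquad c:=2x/f(x),\tag{B.16}$$
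on the invariant subspace $\{P\Delta=\Delta\}$, which has codimension $q^2$.

**Step 2: uniform freeness.** Let $\mathbf s$ be a standard semicircular element and $\mathbf z$ a free Poisson element of rate $\alpha$, free with respect to a trace $\varphi$. For every noncommutative polynomial $\pi$ and every fixed $\Gamma$, we claim that
$$\sup_{Q,u}\Big|\frac1{nq}\operatorname{tr}\big[R_\Gamma\,\pi(W,Z^*Z)\big]-\frac{\operatorname{tr}\Gamma}q\,\varphi\big(\pi(\mathbf s,\mathbf z)\big)\Big|\to0\quad\text{in probability}.\tag{B.17}$$

Fix $(Q,u)$. On $\{P\Delta=\Delta\}$, the operator $Z$ has independent Gaussian entries of variance $1/(nq)$ and is independent of $W$. The law of $(W,Z^*Z)$ is invariant under conjugation by $R_O$ for orthogonal $O$. This invariance and the asymptotic freeness of Wishart matrices from independent matrices [22] give convergence of the mean.

Where $W$ and $Z$ have bounded operator norms, the normalized trace is $O(1/n)$-Lipschitz in the underlying standard Gaussians. A Lipschitz extension therefore deviates from its mean by $\epsilon$ with probability $e^{-\Omega(\epsilon^2n^2)}$. On our event, the normalized trace is also $O(1)$-Lipschitz in $(Q,u)$. A union bound over a net of size $e^{O(n)}$ proves (B.17).

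By linearity, (B.17) is uniform over bounded $\Gamma$. By polynomial approximation, it extends to continuous functions of self-adjoint polynomials.

It also extends to expressions involving the projector $K$ on $\ker Z$. Indeed, the spectrum of $\mathbf z$ has an isolated atom of mass $1-\alpha$ at zero. Let $\chi\ge0$ be continuous, equal to one at zero and to zero on the rest of that spectrum. Then $K\preceq\chi(Z^*Z)$ and $\operatorname{tr}K\ge nq-m'$. Hence $\|\chi(Z^*Z)-K\|_*=o(n)$, uniformly in $(Q,u)$.

**Step 3: the spectral edge.** At a point $y$ to the right of the spectrum of $\mathbf s-c\mathbf z$, the Cauchy transform $g$ is positive. By additivity of $R$-transforms [22], it satisfies $y=1/g+g-\alpha c/(1+cg)$. So the right edge of that spectrum is at least
$$\mathrm{edge}(c):=\min_{g>0}\Big(\frac1g+g-\frac{\alpha c}{1+cg}\Big).$$
Put $w=cg/(1+cg)$. The minimizer satisfies $g^2=1-\alpha w^2$, and so
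$$c=\frac w{(1-w)\sqrt{1-\alpha w^2}},\qquad\mathrm{edge}(c)=\frac{2-\alpha w-\alpha w^2}{\sqrt{1-\alpha w^2}},\qquad w\in[0,1].\tag{B.18}$$
Thus $\mathrm{edge}$ is positive and continuous on $[0,\infty]$. Its value $2\sqrt{1-\alpha}$ at infinity is the right edge of the compression of $\mathbf s$ by a free projector of trace $1-\alpha$.

Fix a fine finite grid in $[0,\infty]$ that includes $\infty$, and round $c$ up to a grid point $c'$. Let $X=W-c'Z^*Z$ if $c'<\infty$, and $X=KWK$ otherwise. Let $\psi\ge0$ be a narrow continuous bump at the right edge of the limiting spectrum of $X$, with $\psi(0)=0$. By (B.16),
$$\operatorname{tr}[X\psi(X)]\le\operatorname{tr}[R_\Gamma\psi(X)]+O(1).$$
Apply Step 2 to both sides. For every $\epsilon>0$, we find that with high probability
$$f'(x)\le-\mathrm{edge}\big(2x/f(x)\big)+\epsilon\quad\text{for almost every }x\text{ with }f(x)>0.\tag{B.19}$$

**Step 4: comparison.** Take $s(w)$ from Appendix B.5 and $c(w)$ from (B.18), and set $f_*(s)=2s/c$. We have
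$$\frac{d(2/c)}{dw}=-\frac{2(1-\alpha w^3)}{w^2\sqrt{1-\alpha w^2}},\qquad\frac2c+\mathrm{edge}(c)=\frac D{w\sqrt{1-\alpha w^2}}.$$
With (B.10), these identities give
$$f_*'(s)=-\mathrm{edge}\big(2s/f_*(s)\big),\qquad f_*(0)=\lambda(\alpha),\qquad f_*(1)=0.$$

Suppose that $f>0$ on $[0,L]$. Write $(x,f(x))=\ell(x)\,(s,f_*(s))$, where $s\in[0,1)$ is determined by $c=2x/f(x)$. Then $\ell(0)=\|z\|/\lambda(\alpha)$ and $\ell(L)\ge L$. By (B.19), almost everywhere,
$$\ell'(x)=\frac{f'(x)+\mathrm{edge}(c)}{f_*(s)+s\,\mathrm{edge}(c)}\le O(\epsilon),$$
because the denominator is bounded away from zero. Hence $L\le\|z\|/\lambda(\alpha)+O(\epsilon)$. For small $\epsilon$, this contradicts $L>z_0/\lambda(\alpha)$.

So $f(x)=0$ for some $x\le L$, and $B=\sqrt{x/q}\,Q$ is the required solution. ∎

## References

1. A. Eftekhari and P. Mohajerin Esfahani. The nonconvex geometry of linear inverse problems. arXiv:2101.02776.
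2. S. Burer and R. D. C. Monteiro. A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. *Math. Program.* 95, 2003.
3. Y. C. Eldar, D. Needell and Y. Plan. Uniqueness conditions for low-rank matrix recovery. *Appl. Comput. Harmon. Anal.* 33, 2012.
4. S. Oymak and B. Hassibi. New null space results and recovery thresholds for matrix rank minimization. arXiv:1011.6326.
5. D. L. Donoho, M. Gavish and A. Montanari. The phase transition of matrix recovery from Gaussian measurements matches the minimax MSE of matrix denoising. *PNAS* 110, 2013.
6. D. Amelunxen, M. Lotz, M. B. McCoy and J. A. Tropp. Living on the edge: phase transitions in convex programs with random data. *Inf. Inference* 3, 2014.
7. Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. In *Geometric Aspects of Functional Analysis*, Springer, 1988.
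8. V. Chandrasekaran, B. Recht, P. A. Parrilo and A. S. Willsky. The convex geometry of linear inverse problems. *Found. Comput. Math.* 12, 2012.
9. R. Y. Zhang. Sharp restricted isometry thresholds for global minima of rank-restricted matrix LASSO. arXiv:2608.29018.
10. A. D. McRae and R. Y. Zhang. Sharp recovery and landscape guarantees for the nonconvex matrix LASSO. arXiv:2604.19381.
11. S. Martin, G. Biroli and F. Bach. High-dimensional analysis of gradient flow for extensive-width quadratic neural networks. arXiv:2601.10483.
12. F. Guerra. Broken replica symmetry bounds in the mean field spin glass model. *Comm. Math. Phys.* 233, 2003.
13. J.-C. Mourrat. Nonconvex interactions in mean-field spin glass models. *Probab. Math. Phys.* 2, 2021.
14. OpenAI. The free energy of the spherical random perceptron. Preprint, github.com/openai/math, 2026.
15. J.-C. Mourrat. Un-inverting the Parisi formula. arXiv:2308.10715.
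16. E. Subag. Following the ground states of full-RSB spherical spin glasses. *Comm. Pure Appl. Math.* 74, 2021.
17. A. Montanari and E. Subag. Solving systems of random equations via first and second-order optimization algorithms. arXiv:2306.13326.
18. P. Urbani. A continuous constraint satisfaction problem for the rigidity transition in confluent tissues. *J. Phys. A* 56, 2023.
19. E. J. Candès and Y. Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Trans. Inf. Theory* 57, 2011.
20. D. Panchenko. *The Sherrington–Kirkpatrick Model*. Springer, 2013.
21. A. Auffinger and W.-K. Chen. The Parisi formula has a unique minimizer. *Comm. Math. Phys.* 335, 2015.
22. J. A. Mingo and R. Speicher. *Free Probability and Random Matrices*. Springer, 2017.
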